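# Overcomplete Block Sparse PCA: Sharp Redundancy Laws and Stable Rank Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Block generalized-power methods keep their scores orthonormal but impose no independence on their loadings. A rank-deficient polar argument is usually excluded by hypothesis or handled as a numerical edge case. We ask whether an optimal solution has linearly independent active components and, if not, how many components can share a subspace.

Normalize the variables to have norm at most one, and let $\gamma$ be the threshold. For the squared-threshold objective (A-SQ), the number of active components per dimension of their span is at most $\gamma^{-2/3}$ at a local maximizer and $(4\gamma)^{-2/3}+1$ at a global one. For the sum of thresholded norms (A-SUM), the corresponding bounds are $\gamma^{-2}$ and $(2\gamma)^{-2}+1$. All four are sharp as $\gamma\to0$, including their constants. Low-rank Gaussian data attain the global A-SQ law.

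Rank loss can also survive every small perturbation of the data. On an open set of matrices with $n$ variables, every global maximizer of A-SQ has at least $n^{4/3}/\log^{12}n$ active loadings. For any threshold, a global maximizer has $O(n^{5/3}\log n)$ active loadings, whereas a local maximizer can have $\Theta(n^2)$.

## 1 Introduction

In ordinary PCA, each component with positive variance adds a dimension. The block method of Journée et al. (2010) constrains only the scores, and obtains each loading by thresholding the correlations between a score and the variables. The loadings need not be orthogonal. One might still expect them to be linearly independent at an optimum.

Solari (2026) separates the block model into two estimators, A-SUM and A-SQ, and allows components to become inactive. The number of active components is then an output of the optimization. That paper's local analysis assumes a full-rank polar argument, and its implementation treats rank loss through a completion rule. This suggests the question studied here: **can the optimum itself be rank deficient on its active components, and by how much?**

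It can, and the worst case obeys an exact law. Define the *redundancy* as the number of active components divided by the rank of the polar argument.

**Table 1.** Largest possible redundancy, up to a factor $1+o(1)$ as $\gamma\to0$, for variables of norm at most one.

| Estimator | Local maximizers | Global maximizers |
|---|---|---|
| A-SUM | $\gamma^{-2}$ | $(2\gamma)^{-2}$ |
| A-SQ | $\gamma^{-2/3}$ | $(4\gamma)^{-2/3}$ |

The exponent $2/3$ reflects two competing losses. With $R$ components per dimension, thresholding costs a fraction of about $2\gamma\sqrt R$ of the objective. For Gaussian data, the failure of the selected variables to form a tight frame costs about $1/(4R)$. The sum is smallest at $R=(4\gamma)^{-2/3}$.

**Contributions.**

1. We prove nonasymptotic versions of the four bounds in Table 1 (Theorem 4.2).
2. We match every exponent and leading constant. For low-rank Gaussian data, we determine the asymptotic number of active components of every global A-SQ maximizer (Theorem 4.3).
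3. We construct an open set of full-row-rank data on which every global A-SQ maximizer has $m^{1-o(1)}$ active loadings spanning at most $m^{3/4}$ dimensions, where $m$ is the block size (Theorem 4.5).
4. We separate local from global optimality without reference to the threshold. A subspace of dimension $d$ can hold $\Theta(d^2)$ locally optimal A-SQ loadings, but only $O(d^{5/3}\log 2d)$ globally optimal ones (Proposition 4.4 and Theorem 4.6).

**Organization.** Section 2 reviews earlier work and Section 3 sets notation. Section 4 states the results and gives the short proofs. Section 5 contains the constructions and the longer arguments. Sections 6 and 7 discuss scope and consequences.

## 2 Related Work

### 2.1 Block sparse PCA and polar iterations

Journée et al. (2010) take the block size to be at most the data rank and note that thresholding destroys orthogonality of the loadings. Hu et al. (2014) list this as a drawback of the block method. Chavent and Chavent (2017) define explained variance for nonorthogonal components under the hypothesis that they are linearly independent. Full rank is likewise assumed in the polar Jacobian of Solari (2026), and in whole-sequence results for related polar iterations (Li, Wang and Yang, 2026). We know of no earlier result on whether the maximizers of A-SQ or A-SUM satisfy such a hypothesis, or on how badly it can fail.

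### 2.2 Overcomplete optimal measurements

The closest conceptual precedent is in quantum information. Projecting orthonormal scores onto a subspace of their span gives a Parseval frame, which is a real rank-one measurement. Davies (1978) bounded the number of outcomes needed to maximize mutual information. In real dimension $d$ the bound is $d(d+1)/2$ (Sasaki et al., 1999). Shor (2000) found three linearly independent real states that require six outcomes.

The upper bound in Proposition 4.4 adapts Davies' perturbation argument, and Theorem 4.5 is in the spirit of Shor's example. Theorem 4.6 shows that, for global A-SQ maximizers, the quadratic bound has the wrong order.

### 2.3 Sparse factors of positive semidefinite matrices

We are led to minimize $\sum_j\|z_j\|_1$ subject to $\sum_jz_jz_j^\top=K$. Balan and Jiang (2024) and Bandeira, Mixon and Steinerberger (2024) study the cost $\sum_j\|z_j\|_1^2$. That problem is a linear program over measures, for which $n(n+1)/2$ terms suffice. Under a hard sparsity constraint, quadratically many terms can be necessary (Johnston, Moein and Plosker, 2024).

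Our cost is strictly concave in the weights of the rank-one terms, so it rewards merging columns. A lower bound on the number of columns must rule out every such merger, including those repaired by cancellation.

## 3 Problem Formulation

Let $A=[a_1,\dots,a_n]\in\mathbb R^{p\times n}$, $X=[x_1,\dots,x_m]\in\mathrm{St}(p,m)$ and $\gamma>0$. Write $\mathcal S_\gamma(c)_i=\operatorname{sign}(c_i)(|c_i|-\gamma)_+$. For matrices, $\|\cdot\|_1$ is the entrywise norm and $\|\cdot\|_*$ is the nuclear norm.

### 3.1 The two estimators

With unit weights and a common threshold, the objectives are

$$F_{\rm sum}(X)=\sum_j\|\mathcal S_\gamma(A^\top x_j)\|_2,\qquad F_{\rm sq}(X)=\sum_j\|\mathcal S_\gamma(A^\top x_j)\|_2^2 .$$

They are the maxima over $Z=[z_1,\dots,z_m]$ of

$$H_{\rm sum}(X,Z)=\langle X,AZ\rangle-\gamma\|Z\|_1\qquad(\|z_j\|_2\le1),$$

$$H_{\rm sq}(X,Z)=2\langle X,AZ\rangle-\|Z\|_F^2-2\gamma\|Z\|_1,$$

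respectively (Solari, 2026, Section 3). The maximizing loading is $z_j=\mathcal S_\gamma(A^\top x_j)$ for A-SQ. For A-SUM it is the same vector, normalized when nonzero. Eliminating $X$ instead gives

$$\Psi(Z):=\max_XH_{\rm sq}(X,Z)=2\|AZ\|_*-\|Z\|_F^2-2\gamma\|Z\|_1 .$$

The loadings of a global A-SQ maximizer therefore maximize $\Psi$, and they satisfy $\Psi(Z)=\|Z\|_F^2$.

### 3.2 Redundancy and leverage

Given $X$, let $Z$ be its loading matrix. Component $j$ is *active* if $z_j\ne0$. Let $M$ be the number of active components, and let $\rho$ be the rank of the polar argument $AZ$. The redundancy is $M/\rho$.

Let $\Pi$ be the orthogonal projector onto the range of $AZ$. The *leverage* of component $j$ is $\tau_j=\|\Pi x_j\|_2^2$, so $\sum_j\tau_j\le\rho$. For an active component of either estimator, $w_j:=x_j^\top Az_j$ satisfies

$$\gamma\|z_j\|_1<w_j\le\sqrt{\tau_j}\,\|z_j\|_1\max_i\|a_i\|_2. \tag{1}$$

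For A-SQ we have the identity $w_j=\|z_j\|_2^2+\gamma\|z_j\|_1$.

### 3.3 Conventions

The letters $c,C$ denote positive absolute constants. Auxiliary symbols are local to each proof. We use two elementary facts.

*Padding.* Appending variables of norm less than $\gamma$ changes neither objective and only adds zero rows to $Z$. Every example below can therefore be given full row rank, so that $m\le\operatorname{rank}A$.

*Gram factors.* If $B$ and $B'$ have the same size and $BB^\top=B'B'^\top$, then $B'=BO$ for an orthogonal $O$. As $B'\to B$, one can choose $O\to I$. Indeed, by compactness any choice approaches the stabilizer of $B$, and we may multiply it on the left by the inverse of a nearest stabilizer element.

## 4 Theory

### 4.1 Rescaling one component

**Lemma 4.1 (Rescaling path).** *Let $X$ be a local maximizer of either objective, let $j$ be active, and write $w=w_j$, $\tau=\tau_j$. Let $D_t$ be diagonal, with $t$ in position $j$ and ones elsewhere. For $t\ge0$ there are $X_t\in\mathrm{St}(p,m)$, with $X_t\to X$ as $t\to1$, such that*

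$$\langle X_t,AZD_t\rangle=\langle X,AZ\rangle+\frac w\tau\Big(\sqrt{1+(t^2-1)\tau}-1\Big).$$

*Proof.* The point $X$ locally maximizes $\langle\cdot,AZ\rangle$ on the Stiefel manifold. Hence $AZ=XP$ with $P$ symmetric. Let $Q$ project onto the range of $P$, and put $q=Qe_j$. Then $\Pi=XQX^\top$, $\|q\|_2^2=\tau$ and $q^\top Pq=w$. The square root of $QD_t^2Q=Q+(t^2-1)qq^\top$ is

$$R_t=Q+\tau^{-1}\Big(\sqrt{1+(t^2-1)\tau}-1\Big)qq^\top .$$

Thus $QD_t=R_tO_t$ with $O_t$ orthogonal. As $t\to1$ we have $QO_t\to Q$, so we may arrange $O_t\to I$ without changing $QO_t$. With $X_t=XO_t$,

$$\langle X_t,AZD_t\rangle=\operatorname{tr}(O_t^\top PR_tO_t)=\operatorname{tr}(PR_t),$$

which is the stated value. ∎

### 4.2 The redundancy laws

**Theorem 4.2 (Redundancy bounds).** *Suppose $\|a_i\|_2\le1$ for all $i$.*

1. *Every local maximizer of $F_{\rm sq}$ has $M\le\gamma^{-2/3}\rho$. Every global maximizer has $M\le\big((4\gamma)^{-2/3}+1\big)\rho$.*
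2. *Every local maximizer of $F_{\rm sum}$ has $M\le\gamma^{-2}\rho$. Every global maximizer has $M\le\big((2\gamma)^{-2}+1\big)\rho$.*

*Proof.* It suffices to bound $1/\tau$ for each active component $z$. For A-SQ, Lemma 4.1 shows that, up to an additive constant, $H_{\rm sq}(X_t,ZD_t)$ equals

$$h(t)=\frac{2w}\tau\sqrt{1+(t^2-1)\tau}-t^2\|z\|_2^2-2\gamma t\|z\|_1 .$$

Local maximality gives

$$0\ge h''(1)=2w(1-\tau)-2\|z\|_2^2=2(\gamma\|z\|_1-w\tau).$$

By (1), $\gamma\le\tau^{3/2}$.

Global maximality gives $h(0)\le h(1)$, that is, $w+\gamma\|z\|_1\le 2w/(1+\sqrt{1-\tau})$. Rearranging and using (1),

$$\tau^{3/2}\ge\gamma(1+\sqrt{1-\tau})^2\ge4\gamma(1-\tau)^{3/2}.$$

Hence $1/\tau\le(4\gamma)^{-2/3}+1$.

For A-SUM, (1) already gives $\tau>\gamma^2$. At a global maximizer, comparison with $t=0$ gives $\gamma\|z\|_1\le w/(1+\sqrt{1-\tau})$. Therefore

$$\tau\ge\gamma^2(1+\sqrt{1-\tau})^2\ge4\gamma^2(1-\tau).\qquad∎$$

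The same argument allows weights $\mu_j$ and thresholds $\gamma_j$. The local A-SQ bound then reads $\sum_{j\text{ active}}(\gamma_j/\mu_j)^{2/3}\le\rho$.

### 4.3 Sharpness

**Theorem 4.3 (All four constants are attained).**

*(a) Let $n=1$, $\|a_1\|_2=1$, $p=m$ and $\gamma<1/2$. If $m<\gamma^{-2}$, then $F_{\rm sum}$ has a local maximizer with $M=m$. If $m\ge(2\gamma)^{-2}$, every global maximizer has $|M-(2\gamma)^{-2}|<1$.*

*(b) For every odd $k\ge3$ with $k<\gamma^{-2/3}$, there are unit-norm variables and a local maximizer of $F_{\rm sq}$ with $M/\rho>k$.*

*(c) Let $r\to\infty$ and $\gamma\to0$ with $\gamma\ge r^{-1/3}$. Let $n,m\in[(4\gamma)^{-2/3}r,\ r^{10}]$ and $p\ge m$. Give the first $r$ rows of $A$ independent $N(0,1/r)$ entries, and set the other rows to zero. With probability tending to one, every global maximizer of $F_{\rm sq}$ satisfies*

$$M=(1+o(1))(4\gamma)^{-2/3}r .$$

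In (a) we have $\rho=1$. In (c) we have $\rho\le r$, and $\max_i\|a_i\|_2=1+o(1)$ with probability tending to one. Together with Theorem 4.2, this establishes Table 1.

*Proof of (a).* The vector $y=X^\top a_1$ ranges over the unit sphere, and $F_{\rm sum}=\sum_j(|y_j|-\gamma)_+$. With $M$ active entries the value is at most $\sqrt M-\gamma M$. For $M<\gamma^{-2}$, equality holds when $M$ entries equal $M^{-1/2}$.

If $m<\gamma^{-2}$, all entries remain active near the constant vector, so that vector is a local maximizer. The function $\sqrt M-\gamma M$ is strictly concave with its peak at $(2\gamma)^{-2}$, which gives the global claim. ∎

Parts (b) and (c) are proved in Sections 5.1 and 5.2.

### 4.4 Bounds that do not depend on the threshold

Part (a) shows that A-SUM can repeat one loading arbitrarily often. A-SQ cannot. For every orthogonal $O$,

$$H_{\rm sq}(XO,ZO)=H_{\rm sq}(X,Z)+2\gamma\big(\|Z\|_1-\|ZO\|_1\big). \tag{2}$$

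Thus optimal loadings minimize the $\ell_1$ norm among their rotations, locally or globally as the case may be.

**Proposition 4.4 (Quadratic local capacity).** *At a local maximizer of $F_{\rm sq}$, the matrices $z_jz_j^\top$ of the active components are linearly independent. Hence $M\le d(d+1)/2$, where $d=\operatorname{rank}Z$. Conversely, for $n\ge3$ with $n\equiv1,3\pmod6$, there are local maximizers with $n$ variables and $M=n(n-1)/6$.*

*Proof.* Suppose $\sum_js_jz_jz_j^\top=0$ nontrivially. Multiplying $z_j$ by $\sqrt{1+\varepsilon s_j}$ preserves $ZZ^\top$, so it is realized by a rotation tending to $I$ as $\varepsilon\to0$. The resulting $\ell_1$ norm is strictly concave in $\varepsilon$. It has no local minimum at zero, contradicting (2).

For the converse, let $B$ be the $n\times m$ point–block incidence matrix of a Steiner triple system, so $m=n(n-1)/6$. Take $A=B^\top$. For orthogonal $X$ near $I$, write $BX=B+E$, and split $E=E_1+E_0$ into its parts on and off the support of $B$. Since $\|BX\|_F=\|B\|_F$, for $0<\gamma<1$ we get

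$$F_{\rm sq}(X)-F_{\rm sq}(I)=\gamma\|E_1\|_F^2-(1-\gamma)\|E_0\|_F^2 .$$

Also $BE^\top+EB^\top=-EE^\top$. The map $E_1\mapsto BE_1^\top+E_1B^\top$ is injective, because its off-diagonal entries give the three pairwise sums within each block. Hence $\|E_1\|_F\le C_B\|E_0\|_F$ near $I$, for a constant $C_B$ depending only on $B$. For small $\gamma$, the point $I$ is a local maximizer with all components active. ∎

Linear dependence also occurs at the global optimum, and it is stable under perturbation.

**Theorem 4.5 (Stable superlinear overcompleteness).** *For all large $n$ and all $p\ge m\ge n^{4/3}$, there are $\gamma>0$ and a nonempty open set of matrices $A\in\mathbb R^{p\times n}$ on which every global maximizer of $F_{\rm sq}$ has*

$$M\ge n^{4/3}/\log^{12}n .$$

Take $p=m=\lceil n^{4/3}\rceil$ and pad with $p$ linearly independent variables of norm less than $\gamma$. This gives an open set of full-row-rank data on which $M=m^{1-o(1)}$, while

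$$\rho\le\operatorname{rank}Z\le m^{3/4}.$$

Generic data therefore do not guarantee a full-rank polar argument, even after inactive columns are removed.

**Theorem 4.6 (Subquadratic global capacity).** *For every $A$ and $\gamma>0$, a global maximizer of $F_{\rm sq}$ with $d=\operatorname{rank}Z\ge1$ satisfies $M\le Cd^{5/3}\log(2d)$.*

## 5 Proofs and Extended Analysis

### 5.1 Equiangular local maximizers

We prove Theorem 4.3(b) using Steiner equiangular tight frames (Fickus, Mixon and Tremain, 2012).

Since $k$ is odd, there are arbitrarily large $R=2^t-1$ divisible by $k$. Put $v=R(k-1)+1$. Wilson (1975) proved that a $2$-$(v,k,1)$ design exists for all large $v$ with $(k-1)\mid(v-1)$ and $k(k-1)\mid v(v-1)$. Both conditions hold here. The design has $r=vR/k$ blocks, and each point lies in $R$ of them.

For each point, take the $R$ nonconstant rows of a Sylvester Hadamard matrix of order $R+1$, divide them by $\sqrt R$, and assign them to the blocks through that point. This gives $n=v(R+1)$ unit vectors in $\mathbb R^r$, forming a matrix $A_0$, with

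$$|\langle a_i,a_l\rangle|=R^{-1}\ (i\ne l),\qquad A_0A_0^\top=\tau^{-1}I,\qquad \tau=\frac rn=\frac{R}{k(R+1)} .$$

Since $\gamma<k^{-3/2}$, for large $R$ we have

$$\sqrt\tau/R<\gamma<\tau^{3/2}(1-R^{-2}).$$

Let $p=m=n$. Extend $A_0$ by zero rows, and let $X$ be orthogonal with first $r$ rows $\sqrt\tau A_0$. Then $Z=\zeta I$ with $\zeta=\sqrt\tau-\gamma$, so $M/\rho=n/r>k$.

For $X'$ near $X$, the loading matrix is $\operatorname{Diag}(\sqrt{u_i})$ with $u$ near $u^\star=\zeta^2\mathbf 1$. Therefore

$$F_{\rm sq}(X')\le\psi(u):=2\operatorname{tr}\Big(\sum_iu_ia_ia_i^\top\Big)^{1/2}-\sum_iu_i-2\gamma\sum_i\sqrt{u_i}.$$

At $u^\star$ the matrix under the root is $(\zeta^2/\tau)I_r$. Direct expansion gives $\psi(u^\star)=n\zeta^2=F_{\rm sq}(X)$, a vanishing linear term, and

$$\psi(u^\star+h)-\psi(u^\star)=\frac{\gamma\|h\|_2^2-\tau^{3/2}\|\sum_ih_ia_ia_i^\top\|_F^2}{4\zeta^3}+O(\|h\|_2^3).$$

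By equiangularity, the squared Frobenius norm equals $(1-R^{-2})\|h\|_2^2+R^{-2}(\sum_ih_i)^2$. The quadratic term is negative definite, so $X$ is a local maximizer. ∎

### 5.2 The Gaussian law

We prove Theorem 4.3(c). Put $\alpha=(4\gamma)^{2/3}$ and

$$\varphi(t)=\max_{0\le s\le4\alpha}\Big(\frac{st}2-\frac{s^2}4\Big).$$

This function is convex and nondecreasing, and $\varphi(t)\le2\alpha t$. Write $T=\|Z\|_F^2$. All $o(\cdot)$ terms are uniform in $Z$.

**Step 1: a fixed loading matrix.** We claim that

$$2\,\mathbb E\|AZ\|_*\le r+T-\sum_j\varphi(\|z_j\|_2^2)+o(\alpha r). \tag{3}$$

For $T>16r$, this follows from $2\,\mathbb E\|AZ\|_*\le2\sqrt{rT}\le T/2$.

Suppose $T\le16r$, and let $t_i$ be the eigenvalues of $Z^\top Z$. Then $\|AZ\|_*$ has the law of $\operatorname{tr}S^{1/2}$, where $S=\sum_it_ig_ig_i^\top$ and the $g_i$ are independent $N(0,I_r/r)$ vectors. Set

$$s_i=\min(t_i,4\alpha),\qquad Y=\tfrac12\sum_is_i(g_ig_i^\top-I/r).$$

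We have $\sum_is_i^2\le64\alpha r$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|Y\|_{\rm op}\le C\sqrt\alpha$ outside an event of probability $2e^{-r}$.

For every $W\succ0$,

$$2\operatorname{tr}S^{1/2}\le\operatorname{tr}(WS)+\operatorname{tr}W^{-1}.$$

Use $W=I-Y$ on the good event and $W=I$ otherwise. All the traces involved have second moments polynomial in $r$, so the exceptional event contributes an error $o(1)$. Since $\mathbb EY=0$,

$$2\,\mathbb E\operatorname{tr}S^{1/2}\le r+T-\mathbb E\operatorname{tr}(YS)+(1+C\sqrt\alpha)\,\mathbb E\operatorname{tr}Y^2+o(1).$$

The two expectations are $\frac12(1+1/r)\sum_is_it_i$ and $\frac14(1+1/r)\sum_is_i^2$. The right side is therefore at most $r+T-\sum_i\varphi(t_i)+o(\alpha r)$. The eigenvalues of $Z^\top Z$ majorize its diagonal, which proves (3).

**Step 2: all loading matrices.** Let $\delta=\gamma/\log r$. For each integer $L\ge1$, at most $(2nm)^L$ matrices in $\delta\mathbb Z^{n\times m}$ have $\|Z\|_1=L\delta$. The map $A\mapsto\|AZ\|_*$ is $\sqrt T$-Lipschitz in the Frobenius norm. By Gaussian concentration and a union bound, with probability tending to one every lattice matrix satisfies

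$$2\|AZ\|_*-2\,\mathbb E\|AZ\|_*\le C\sqrt{\frac{T\|Z\|_1\log r}{\delta r}}\le\delta\|Z\|_1+\frac{CT\log r}{\delta^2r}.$$

The last term is $o(\alpha)T$, because $\gamma^{8/3}r\ge r^{1/9}$.

As in Maurey's empirical method, round an arbitrary $Z$ at random, moving each entry to an adjacent lattice point without bias. This preserves $\|Z\|_1$ in expectation and raises $T$ by at most $\delta\|Z\|_1$ in expectation. Apply Jensen's inequality to the convex functions $\|AZ\|_*$ and $\varphi(\|z_j\|_2^2)$. For all $Z$ simultaneously, we obtain

$$\Psi(Z)\le r+o(\alpha)(r+T)-\sum_j\Big[\varphi(\|z_j\|_2^2)+(2\gamma-3\delta)\|z_j\|_2\Big]. \tag{4}$$

**Step 3: a trial point.** Let $N=\lfloor r/\alpha\rfloor$, and let $Z_0$ be $\sqrt{r/N}\,I_N$ padded with zeros. The corresponding matrix $S$ has

$$\mathbb ES=I,\qquad \mathbb E\|S-I\|_F^2=(1+o(1))\alpha r.$$

The tail bound of Step 1 gives $\|S-I\|_{\rm op}\le C\sqrt\alpha$ with exponentially high probability. The identity $2\operatorname{tr}S^{1/2}=r+\operatorname{tr}S-\|S^{1/2}-I\|_F^2$ then yields

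$$2\,\mathbb E\|AZ_0\|_*\ge2r-(\tfrac14+o(1))\alpha r.$$

The fluctuations of $\|AZ_0\|_*$ are bounded in probability, and $2\gamma\|Z_0\|_1\le\alpha r/2$. Hence, with probability tending to one,

$$\max\Psi\ge r-(\tfrac34+o(1))\alpha r. \tag{5}$$

**Step 4: counting components.** At a global maximizer $\Psi(Z)=T$, so (4) and (5) give $T=(1+o(1))r$. For active $j$, write $\|z_j\|_2^2=\alpha u_j$. The same two inequalities give

$$\sum_j\|z_j\|_2^2\,\kappa(u_j)\le(\tfrac34+o(1))T,\qquad \kappa(u)=\frac{\varphi(\alpha u)}{\alpha^2u}+\frac1{2\sqrt u}.$$

For $u\le4$ we have $\kappa(u)=u/4+1/(2\sqrt u)$, whose unique minimum is $\kappa(1)=3/4$. For $u\ge4$ we have $\kappa(u)\ge1$.

Thus, for each fixed $\varepsilon>0$, the columns with $u_j>1+\varepsilon$ have total squared norm $o(r)$. It follows that $M\ge(1-o(1))r/\alpha$. Theorem 4.2, after rescaling by $\max_i\|a_i\|_2$, gives the matching upper bound. ∎

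### 5.3 Compression of wide loading matrices

We use the following form of the theorem of Batson, Spielman and Srivastava (2012). If $K=\sum_jv_jv_j^\top$ in dimension $D$ and $0<\varepsilon<1$, there are weights $s_j\ge0$, at most $\lceil D/\varepsilon^2\rceil$ of them nonzero, such that

$$(1-4\varepsilon)K\preceq\sum_js_jv_jv_j^\top\preceq K.$$

We also use John's theorem: every $d$-dimensional norm admits a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$.

**Lemma 5.1 (Compression at one scale).** *Let the $N$ columns of $V$ lie in the unit ball of a $d$-dimensional normed space, with $N\ge10d^{5/3}$. For some orthogonal $O$, the column norms of $VO$ sum to at most $5d^{5/6}\sqrt N$.*

*Proof.* The case $d=0$ is trivial. Otherwise, apply sparsification to the vectors $(v_j,1)$ with $\varepsilon=\frac12d^{-1/3}$. At most $9d^{5/3}$ weights are nonzero, and the last coordinate gives $\sum_js_j\le N$. The vectors $\sqrt{s_j}v_j$ therefore have total norm at most $3d^{5/6}\sqrt N$.

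In John coordinates, the residual $\sum_j(1-s_j)v_jv_j^\top$ is positive semidefinite and has trace at most $4\varepsilon N$. Its spectral factor has $d$ columns, of total norm at most $d\sqrt{4\varepsilon N}=\sqrt2\,d^{5/6}\sqrt N$.

Together these form a factor of $VV^\top$ with at most $N$ columns. After padding with zeros, it equals $VO$ for some orthogonal $O$. ∎

*Proof of Theorem 4.6.* Discard inactive columns and assume $M\ge2$. By (2), no rotation of $Z$ has smaller $\ell_1$ norm. Give the range of $Z$ a John Euclidean norm for $\|\cdot\|_1$. Let $\sigma_1,\dots,\sigma_d$ be the resulting singular values of $Z$, and put $L=M^{12}$.

For each $\lambda\in2^{\mathbb Z}$, define

$$J=\{j:\lambda<\|z_j\|_1\le2\lambda\},\qquad d_\lambda=\#\{i:\lambda/L\le\sigma_i\le\lambda L\}.$$

We claim that $|J|\le10^4d_\lambda^{5/3}$. Each singular value is counted by $O(\log M)$ values of $\lambda$, so the claim gives $M\le Cd^{5/3}\log M$. Proposition 4.4 then completes the proof.

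Suppose the claim fails, and rescale so that $\lambda=1$. Let $V_+,V_0,V_-$ be the left singular subspaces for singular values above, inside and below $[1/L,L]$. In any rotation of $Z$, the $V_-$ part of a column has $\ell_1$ norm at most $\sqrt d/L\le0.05$.

Norm $V_0$ by the $\ell_1$ distance to $V_+$. The $V_0$ parts of the columns in $J$ have norm at most $3$. Lemma 5.1 gives a rotation $Z'$ of $Z$, acting only on $J$, and vectors $b_j\in V_+$ such that

$$\sum_{j\in J}\|z_j'+b_j\|_1\le15d_\lambda^{5/6}\sqrt{|J|}+0.05|J|\le|J|/5 .$$

It remains to realize the corrections $b_j$ by a small rotation. For $j\in J$ we have $\|z_j'\|_1\le2M$ and $\|b_j\|_1\le3M$. Since $b_j\in V_+$, there is $y_j$ with $Z'y_j=b_j$ and $\|y_j\|_2\le3M/L$.

Let $B$ and $Y$ have columns $b_j$ and $y_j$ on $J$, and zeros elsewhere. Put $\Omega=Y-Y^\top$. Then

$$\|\Omega\|_1\le6M^3/L,\qquad \|Z'\Omega-B\|_1=\Big\|\sum_{j\in J}z_j'y_j^\top\Big\|_1\le6M^4/L,\qquad\|Z'\Omega\|_1\le4M^2.$$

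The entrywise $\ell_1$ norm is submultiplicative, so

$$\|Z'e^\Omega-Z'-B\|_1\le30M^5/L<\tfrac12 .$$

Thus $\|Z'e^\Omega\|_1<\|Z\|_1-|J|+|J|/5+1/2<\|Z\|_1$. Since $e^\Omega$ is orthogonal, this is a contradiction. ∎

### 5.4 Sparse factors that cannot be compressed

Let $k$ be large, and set

$$\ell=\log k,\qquad\theta=\ell^{-14},\qquad q=\lfloor\theta k^2\rfloor,\qquad N=q^2 .$$

Divide $kq$ coordinates, called *points*, into $k$ slices of size $q$. For $j\in[N]$ and $a\in[k]$, independently choose a uniform point $i_{ja}$ in slice $a$ and a uniform sign $\xi_{ja}$. Let $u_j$ have entry $\xi_{ja}$ at $i_{ja}$ and zeros elsewhere. Write $L_j$ for its support and $U=[u_1,\dots,u_N]$. Then $\|U\|_1=\|U\|_F^2=kN$.

**Proposition 5.2 (Wide sparse factors).** *With probability tending to one, every matrix $Z$ with $ZZ^\top=UU^\top$ and $\|Z\|_1\le\|U\|_1$ has at least $cN/\ell^2$ nonzero columns.*

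The proof extracts from each column of $Z$ the parts concentrated on the supports $L_j$. The remainder is too weakly correlated with the random signs to reproduce the $u_j$ or to cancel cross terms between them. This forces the extracted coefficients to be nearly orthonormal, which requires many columns.

*Proof.* **Step 1: the supports.** A sum $B$ of independent Bernoulli variables satisfies $\mathbb P(B\ge2\mathbb EB+u)\le e^{-u}$. Union bounds give the following with probability tending to one.

- **(P1)** Each point lies in at most $3q$ supports. Two distinct points lie together in at most $C_0\ell$ supports. For $j\ne j'$, we have $|L_j\cap L_{j'}|\le C_0\ell$.
- **(P2)** For every $J\subset[N]$ and every set $T$ of points,
$$I(J,T):=\sum_{j\in J}|L_j\cap T|\le2|J||T|/q+C\ell(|J|+|T|).$$

Also $\mathbb E\,UU^\top=qI$ and $\|u_j\|_2^2=k$. The matrix Chernoff inequality (Tropp, 2012) gives

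$$\mathbb P(\|U\|_{\rm op}^2>2q)\le kq(e/4)^{q/k}\to0.$$

In Steps 2–4, fix supports satisfying (P1) and (P2). Only the signs remain random. Let $\mathcal Z$ consist of all matrices with $kq$ rows such that

$$\|Z\|_1\le kN,\quad\|Z\|_F^2\le kN,\quad\max_l\|z_l\|_2^2\le2q,\quad\max_{i\ne i'}|(ZZ^\top)_{ii'}|\le C_0\ell .$$

This class does not depend on the signs.

**Step 2: extracting the concentrated parts.** Let $z$ be a column of $Z\in\mathcal Z$. Write

$$z=\int_0^\infty y_\lambda\,d\lambda,\qquad y_\lambda=\operatorname{sign}(z)\mathbf 1_{\{|z|>\lambda\}}.$$

Let $T_\lambda$ be the support of $y_\lambda$, and let $t(\lambda)=|T_\lambda|$. Call $(j,\lambda)$ *rich* if $\lambda\ge\theta$ and $|L_j\cap T_\lambda|>\theta k$. Define $v_j(z)\in\mathbb R^k$ by

$$v_j(z)_a=\int_{\{\lambda:\ (j,\lambda)\text{ rich}\}}y_\lambda(i_{ja})\,d\lambda .$$

For $\lambda\ge\theta$ we have $t(\lambda)\le2q/\theta^2$. If $J$ is the set of rich indices at this level, then $|J|\le I(J,T_\lambda)/(\theta k)$. Substituting into (P2) and absorbing the terms in $|J|$ gives $I(J,T_\lambda)\le C\ell\,t(\lambda)$.

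Integrate this against $d\lambda$ and against $2\lambda\,d\lambda$. For the second integral, use $|E|^2\le\int_E2\lambda\,d\lambda$, valid for measurable $E\subset(0,\infty)$. We obtain

$$\sum_j\|v_j(z)\|_1\le C\ell\|z\|_1,\qquad\sum_j\|v_j(z)\|_2^2\le C\ell\|z\|_2^2 .$$

By Markov's inequality, for a suitable $C_1\ge2$, at least $3N/4$ indices $j$ satisfy

$$\sum_l\big(\|v_j(z_l)\|_1+\|v_j(z_l)\|_2^2\big)\le C_1\ell k. \tag{6}$$

Call these indices *regular* for $Z$.

Define $k\times k$ matrices $B^{jj'}$ with zero diagonal by

$$B^{jj'}_{ab}=(ZZ^\top)_{i_{ja},\,i_{j'b}}-\sum_lv_j(z_l)_a\,v_{j'}(z_l)_b\qquad(a\ne b),$$

and put $\Delta_{jj'}(Z)=\xi_j^\top B^{jj'}\xi_{j'}$. For regular $j,j'$ we have $\|B^{jj'}\|_F\le C\ell k$. Neither these matrices nor regularity depends on the signs.

We will show that, with probability tending to one, every $Z\in\mathcal Z$ and every permutation $\pi$ of $[N]$ satisfy

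$$\sum_{j:\ j,\,\pi j\text{ regular}}|\Delta_{j,\pi j}(Z)|\le C\ell^{-4}k^2N. \tag{7}$$

**Step 3: one decoupled test.** Fix $\pi$, a vector $s\in\{0,\pm1\}^N$, and a set $\mathcal A\subset[k]$. Let $\Delta^{\mathcal A}$ retain only the terms of $\Delta$ with $a\in\mathcal A$ and $b\notin\mathcal A$. Define

$$\Phi(\xi)=\sup_Z\sum_js_j\Delta^{\mathcal A}_{j,\pi j}(Z).$$

The supremum is over those $Z\in\mathcal Z$ for which $j$ and $\pi j$ are regular whenever $s_j\ne0$. We bound its median by a light–heavy decomposition in the manner of Friedman, Kahn and Szemerédi (1989).

For nonzero $y,y'\in\{0,\pm1\}^{kq}$ with support sizes $t,t'$, put

$$\beta_j=\sum_{a\in\mathcal A}\xi_{ja}y(i_{ja}),\qquad\beta_j'=\sum_{b\notin\mathcal A}\xi_{\pi j,b}\,y'(i_{\pi j,b}),$$

$$t_j=|L_j\cap\operatorname{supp}y|,\qquad t_j'=|L_{\pi j}\cap\operatorname{supp}y'|.$$

Consider two choices of an index set $J$ and a number $D$:

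- $J=[N]$ and $D=k^2$;
- $J=\{j:\min(t_j,t_j')\le\theta k\}$ and $D=\theta k^2$.

In both cases $q\le D$, and $t_jt_j'\le D$ on $J$. We claim that, with probability greater than $1/2$, all $y,y'$ and both choices satisfy

$$\Big|\sum_{j\in J}s_j\beta_j\beta_j'\Big|\le C\ell^2\Big(\sqrt{Dtt'}+t\sqrt{t'}+t'\sqrt t\Big). \tag{8}$$

The $\beta_j$ are independent, and $\mathbb E\exp(\beta_j^2/(4t_j))\le\sqrt2$, with $0/0$ read as zero. A union bound shows that, with probability at least $0.9$,

$$\sum_{j\in E}\frac{\beta_j^2}{t_j}\le C_2\ell(|E|+t)\quad\text{for all $y$ and all }E\subset[N], \tag{9}$$

and likewise for the primed variables.

By symmetry, suppose $t\le t'$. Call $j$ *heavy* if $\beta_j^2>2C_2\ell t_j$. By (9), there are at most $t$ heavy indices. Cauchy–Schwarz and (9) bound their contribution to (8) by $C\ell\sqrt{Dtt'}$.

For the other indices, condition on the signs in the slices $\mathcal A$. Their contribution is then a Rademacher sum with variance at most $2C_2\ell\sum_jt_jt_j'$. By (P1) and (P2),

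$$\sum_jt_jt_j'=\sum_{i\in\operatorname{supp}y}I\big(\{\pi j:i\in L_j\},\operatorname{supp}y'\big)\le C\ell\,t(q+t').$$

There are at most $(2kq)^{t+t'}$ pairs with these support sizes. Hoeffding's inequality therefore bounds all the light contributions by $C\ell^{3/2}\sqrt{tt'(q+t')}$, with total failure probability at most $0.1$. This proves (8).

Now expand a column $z$ in levels $(\lambda,\lambda')$. Its contribution to $\sum_js_j\Delta^{\mathcal A}_{j,\pi j}$ is the double integral of $\sum_{j\in J}s_j\beta_j\beta_j'$, with $y=y_\lambda$ and $y'=y_{\lambda'}$. The second choice of $J$ applies when $\lambda,\lambda'\ge\theta$. The first applies otherwise.

We have

$$\int_0^\infty t(\lambda)\,d\lambda=\|z\|_1,\qquad\int_0^\infty\!\sqrt{t(\lambda)}\,d\lambda\le C\sqrt\ell\,\|z\|_2,\qquad\int_0^\theta\!\sqrt{t(\lambda)}\,d\lambda\le C\sqrt{\ell\theta\|z\|_1}.$$

For the second bound, the integral equals $\sum_iz_i^*(\sqrt i-\sqrt{i-1})$, where $z^*$ is the decreasing rearrangement of $|z|$, and Cauchy–Schwarz applies. The third bound is the second applied to $\min(|z|,\theta)$.

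Since $\|z\|_2\le k\sqrt{2\theta}$, the column contributes at most

$$C\ell^3\Big(k\sqrt\theta\,\|z\|_2^2+k\sqrt{\theta\|z\|_1}\,\|z\|_2+\|z\|_1\|z\|_2\Big)\le C\ell^3k\sqrt\theta\,\big(\|z\|_2^2+\|z\|_1\big).$$

Summing over columns bounds the median of $\Phi$ by $C\ell^{-4}k^2N$.

**Step 4: all tests.** Talagrand's inequality (1995) states that a convex $\Lambda$-Lipschitz function on a cube $[-1,1]^D$, evaluated at uniform signs, deviates from its median by more than $u$ with probability at most $4e^{-u^2/(16\Lambda^2)}$.

The function $\Phi$ is a supremum of quadratic forms in the $kN$ signs. Each form has at most one nonzero block in each block row and column, so its operator norm is at most $C\ell k$. Hence $\Phi(\xi)+C\ell k\|\xi\|_2^2$ is convex and $O(\ell k\sqrt{kN})$-Lipschitz on the cube. The added term is constant on sign vectors. Therefore

$$\mathbb P\big(\Phi>C\ell^{-4}k^2N\big)\le4\exp(-ckN\ell^{-10}).$$

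There are only $N!\,3^N2^k\le e^{CN\ell}$ triples $(\pi,s,\mathcal A)$, so the bound holds for all of them with probability tending to one.

Given $Z$ and $\pi$, choose $s_j=\operatorname{sign}\Delta_{j,\pi j}(Z)$ on regular pairs and zero elsewhere. Averaging over a uniform $\mathcal A$ gives $\Delta=4\,\mathbb E_{\mathcal A}\Delta^{\mathcal A}$, and (7) follows.

**Step 5: counting columns.** Assume (7) and $\|U\|_{\rm op}^2\le2q$. Let $Z$ be as in the proposition. Then $Z,U\in\mathcal Z$. Define

$$\omega_j=\big(\langle\xi_j,v_j(z_l)\rangle/k\big)_l.$$

For $j,j'$ regular for $Z$, (6) gives

$$\sum_{a\ne b}\xi_{ja}\xi_{j'b}(ZZ^\top)_{i_{ja},\,i_{j'b}}=\Delta_{jj'}(Z)+k^2\langle\omega_j,\omega_{j'}\rangle+O(\ell k).$$

For $U$, (P1) gives $v_j(u_l)=(1-\theta)\delta_{jl}\xi_j$, and every index is regular. The same left side therefore equals

$$\Delta_{jj'}(U)+k^2(1-\theta)^2\delta_{jj'}+O(\ell k).$$

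Applying (7) to both matrices, for every $\pi$ we obtain

$$\sum_{j:\ j,\,\pi j\text{ regular}}\big|\langle\omega_j,\omega_{\pi j}\rangle-\delta_{j,\pi j}\big|\le C\ell^{-4}N. \tag{10}$$

Call a pair of regular indices, possibly equal, *bad* if $|\langle\omega_j,\omega_{j'}\rangle-\delta_{jj'}|>\ell^{-3}$. Choose a maximal family of disjoint bad pairs, and let $\pi$ swap the members of each pair. By (10), the family covers at most $CN/\ell$ indices. At least $N/2$ regular indices remain, with no bad pair among them.

Each remaining vector has $\|\omega_j\|_2^2\ge1/2$ and $\|\omega_j\|_1\le C_1\ell$. It therefore has an entry of magnitude at least $1/(2C_1\ell)$.

Suppose $h$ of these vectors have such an entry in the same position $l$. The largest eigenvalue of their Gram matrix is at least $h/(2C_1\ell)^2$ and at most $1+h\ell^{-3}$. Hence $h\le C\ell^2$. Every position used is a nonzero column of $Z$, so there are at least $cN/\ell^2$ such columns. ∎

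*Proof of Theorem 4.5.* Take the largest $k$ with $kq\le n$. For large $n$,

$$N\le n^{4/3},\qquad cN/\ell^2\ge c'n^{4/3}\ell^{-34/3}\ge n^{4/3}/\log^{12}n=:M_0.$$

Fix $U$ satisfying Proposition 5.2, and pad it with zeros to size $n\times m$. Let $A_\star$ be $U^\top$ extended by zero rows. For every real $b$,

$$0\le(|b|-\gamma)_+^2-b^2+2\gamma|b|\le\gamma^2.$$

Let $X$ be a global maximizer and put $B=A_\star^\top X$. Then $BB^\top\preceq UU^\top$. Comparison with the coordinate frame, whose response is $U$, gives

$$\big(\|U\|_F^2-\|B\|_F^2\big)+2\gamma\big(\|B\|_1-\|U\|_1\big)\le nm\gamma^2 .$$

The first bracket is nonnegative. Every limit point of such matrices as $\gamma\downarrow0$ consequently satisfies $BB^\top=UU^\top$ and $\|B\|_1\le\|U\|_1$. It has at least $M_0$ nonzero columns. By compactness, for all sufficiently small $\gamma$, every global maximizer has $M\ge M_0$.

Fix such a $\gamma$. Suppose matrices converging to $A_\star$ had global maximizers with $M<M_0$. A subsequence of those maximizers would converge to a global maximizer for $A_\star$. Activity is an open condition, so this is impossible. The conclusion holds on a neighborhood of $A_\star$. ∎

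## 6 Limitations

The threshold-dependent laws are sharp, but the global capacity of $n$ variables is not determined exactly. Its exponent lies between $4/3$ and $5/3$, and we do not close this gap. Theorem 4.5 uses a small threshold and very large dimensions, and we have not optimized its logarithmic factor.

The examples in Theorem 4.3 use linearly dependent variables. They show that $AZ$ loses rank, although $Z$ itself may not, as in part (b). Stability under arbitrary perturbations comes from the separate construction in Theorem 4.5.

All results concern maximizers of the selection objectives. They do not estimate basins of attraction or describe what happens after refitting. They also leave the convergence theorem for safeguarded ascent in Solari (2026) unaffected.

## 7 Conclusion

Orthonormal scores do not make block sparse components linearly independent. They limit redundancy at a rate set by the threshold: order $\gamma^{-2/3}$ for A-SQ and order $\gamma^{-2}$ for A-SUM. Linearly dependent A-SQ loadings occur at every global optimum on an open set of data. A local theory intended to cover almost all data must therefore treat rank-deficient polar arguments as part of the problem.
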